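# Exact Probabilistic ε-Closure in Polylogarithmic Depth: Feedforward Networks Without Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

The ε-closure of a probabilistic finite automaton is a sum over infinitely many paths. We prove that a feedforward network of depth $(\log n)^{O(1)}$ and quasi-polynomial size computes it exactly for $n$-state automata, using only sums, products and quotients of positive numbers. On logits, this is a network of linear and log-sum-exp units. No assumption is made on ε-cycles, stopping times or the range of the weights. Known cancellation-free methods have at least linear depth, and known shallow methods rely on cancellation. In algebraic terms, the directed spanning tree polynomial is a quotient of two polynomials with quasi-polynomial monotone formulas, although it requires monotone circuits of exponential size. The proof also gives ReLU networks of polynomial size and depth $O(\log^3 n)$ for the minimum-cost arborescence problem.

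## 1 Introduction

Probabilistic finite automata (PFAs) and softmax networks use the same arithmetic. Both add, multiply and normalize positive quantities. Dhayalkar (2025) builds on this to propose an exact, parallel and differentiable feedforward simulation of PFAs with ε-transitions. Ordinary symbols cause no difficulty, since each is a matrix product. The substance of the proposal is the ε-closure.

That step is not established there. Lemma 4.6 of that paper asserts that iterating the ε-matrix reaches its limit within $n$ steps, and the simulator uses the sum of the first $n$ powers. One state with an ε-loop of probability $1/2$ refutes the assertion. No other polynomial can replace the sum, because the closure of an ε-cycle of length two is already a non-polynomial rational function.

Two classical repairs are available. State elimination never subtracts, but it removes states one after another. Determinant algorithms are parallel, but they obtain small probabilities as differences of large signed terms. The question is whether the closure can be exact, parallel and free of cancellation at the same time.

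We prove that it can. Our contributions are the following.

- **Exact closure (Theorem 5.1).** The closure and the spanning tree polynomial have subtraction-free networks of polylogarithmic depth. This is the central result.
- **A source of positivity certificates (Theorem 4.4).** A short propositional proof that $f$ has no larger order of magnitude than $g$ yields a shallow subtraction-free network for $Kg-f$, for a constant $K$.
- **Parallel balancing (Proposition 4.5).** A branch-free iteration finds all time scales of a Markov chain in $O(\log n)$ rounds.
- **Consequences (Corollaries 5.2 and 5.3)** for PFA simulation, monotone formulas and ReLU networks.

## 2 Related Work

### 2.1 Elimination and Subtraction-Free Computation

Removing ε-transitions is a closure problem over a semiring (Mohri, 2002). For Markov chains, Grassmann, Taksar and Heyman (1985) showed that elimination needs no subtraction, and O'Cinneide (1993) proved its entrywise accuracy. Fomin, Grigoriev and Koshevoy (2016) used elimination to compute spanning tree polynomials with $O(n^3)$ subtraction-free operations. Without division, the directed polynomial needs exponentially many operations (Jerrum and Snir, 1982). Forest expansions give other positive formulas, with exponentially many terms (Chaiken, 1982; Nam and Gunawardena, 2026). Hrubeš and Yehudayoff (2021) developed lower bounds for monotone formulas with division.

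### 2.2 Parallel Algorithms

With subtraction, determinants have depth $O(\log^2 n)$ (Berkowitz, 1984). Lovász (1985) parallelized the arborescence algorithm of Edmonds (1967), using comparisons and contractions that a fixed continuous network cannot perform. Hertrich and Sering (2023) obtained ReLU networks of depth $O(n\log n)$ for minimum spanning trees from elimination. Cheng, Huang and Wu (2026) study shallow Boolean approximation of positive circuits, whereas we require an exact identity.

### 2.3 Summary

To our knowledge, no sublinear depth bound was known for exact subtraction-free computation of the closure or of the spanning tree polynomial, even for undirected graphs. Borrowed techniques are credited next to the statements that use them.

## 3 Preliminaries and Formal Definitions

Let $n\ge2$, $[n]=\{1,\dots,n\}$ and $V=\{0\}\cup[n]$.

**Definition 3.1 (PFA with ε-Transitions).** The automaton has states $[n]$, an initial distribution $\pi_0$, an accepting set $F_{\rm acc}$ and a stochastic matrix $T^a$ for each symbol $a$. It also has positive weights $x_{uv}$ for $u\in[n]$ and $v\in V$. In state $u$, it chooses $v$ with probability proportional to $x_{uv}$. It makes an ε-move to $v$ if $v\neq0$, and stops making ε-moves if $v=0$. The **closure** $C_{uv}$ is the probability of stopping in state $v$ when starting from $u$. The acceptance probability of $a_1\cdots a_L$ is
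$$\pi_0\,C\,T^{a_1}C\cdots T^{a_L}C\,\mathbf 1_{F_{\rm acc}}.$$
Loops do not affect $C$, so we omit the weights $x_{uu}$.

**Definition 3.2 (Tree Polynomial).** Let $\mathcal L(x)$ be the $n\times n$ matrix with diagonal entries $\sum_{v\in V\setminus\{u\}}x_{uv}$ and off-diagonal entries $-x_{uv}$. Put $\tau(x)=\det\mathcal L(x)$. This is the total weight of the spanning trees directed towards the root $0$.

We have $C_{uv}=\mathcal L^{-1}_{uv}x_{v0}$. By the all-minors matrix-tree theorem (Chaiken, 1982), $\tau\,\mathcal L^{-1}_{uv}$ is the total weight of the spanning forests with roots $0,v$ in which $u$ belongs to the tree of $v$. Hence
$$\mathcal L(x)^{-1}_{uv}=\tau(x^{uv})/\tau(x),\tag{1}$$
where $x^{uv}$ is the graph on $[n]$ with root $v$, obtained by redirecting every edge into $0$ to $u$.

**Definition 3.3 (Positive Network).** A positive network is a feedforward circuit with positive rational constants and binary units $+,\times,/$. Such circuits are also called subtraction-free. On logarithms, its units compute $\log(e^a+e^b)$, $a+b$ and $a-b$.

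**Definition 3.4 (Certified Inequalities).** All objects are families indexed by $n$, with uniform implied constants. A number is **moderate** if its absolute value is at most $2^{(\log n)^{O(1)}}$. A constant is **admissible** if it is $2^B$ for a moderate positive integer $B$.

Let $\mathcal S$ consist of $0$ and the rational functions of $x$ that have positive networks of depth $(\log n)^{O(1)}$. For arbitrary rational functions, write $f\preceq g$ if $g-f\in\mathcal S$, and $|f|\preceq g$ if $g\pm f\in\mathcal S$. Write $f\parallel g=fg/(f+g)$.

Certified inequalities can be multiplied by members of $\mathcal S$. Moderately many can be added or chained, since their certificates are summed in parallel. Inequalities between nonzero members of $\mathcal S$ can be inverted, and moderately many can be multiplied, by telescoping. Taking a convex combination shows that
$$|y|\preceq f\ \text{ and }\ |y|\preceq g\quad\Longrightarrow\quad |y|\preceq2(f\parallel g).\tag{2}$$
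Every construction below adds only polylogarithmic depth to the functions and certificates it receives. It may therefore be iterated polylogarithmically many times.

**Definition 3.5 (Derivation).** Fix moderately many nonzero $z_i\in\mathcal S$ and a list of true relations among them. Give each $z_i$ a real unknown $\xi_i$, its **magnitude**. The listed relations supply hypotheses:

| Relation | Hypothesis |
|---|---|
| $z_i=z_jz_k$ | $-1\le\xi_i-\xi_j-\xi_k\le1$ |
| $z_i=z_j+z_k$ | $-1\le\xi_i-\max(\xi_j,\xi_k)\le1$ |
| $z_j\preceq z_i$ | $\xi_j\le\xi_i+1$ |

An **atom** is an inequality $k+\sum a_i\xi_i>0$ with integer coefficients, $k$ moderate and $1\le\sum|a_i|\le c_0$. Here $c_0$ is an absolute constant.

A **derivation** is a moderate-length sequence of Boolean formulas of polylogarithmic depth over the atoms, with connectives $\neg$ and binary $\wedge$. Each line is one of the following:

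- a clause of a hypothesis;
- a clause of at most $c_0$ literals that holds for all real $\xi$;
- an instance of an axiom scheme of a fixed Frege system;
- a consequence of two earlier lines by modus ponens.

Inside derivations, $f\lesssim g$ means that the magnitude of $f$ is at most that of $g$ plus a moderate integer. We write $f\approx g$ when both directions hold. Appendix A.4 lists the ordinary proof steps that translate into derivations.

## 4 Theoretical Framework

We first treat weights of bounded range. We then develop the tools that reduce arbitrary weights to this case.

**Lemma 4.1 (Absorbing Signed Computation).** Let the polynomial $\Delta$ have a circuit of polylogarithmic depth over $+,-,\times,0,1$. For each admissible $K$ there is an admissible $K'$ with the following property. If $|y_i|,|y_i'|\preceq K$ and $|y_i-y_i'|\preceq\eta\in\mathcal S$ for all $i$, then
$$|\Delta(y)|\preceq K',\qquad|\Delta(y)-\Delta(y')|\preceq K'\eta.$$

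*Proof.* See Appendix A.1.

Explanation: A signed correction can be added to a positive quantity once the correction is certified to be small.

Relation to Prior Work: Absorbing a tiny signed term into a monotone computation is an idea of Hrubeš (2020).

**Lemma 4.2 (Closure of Quickly Stopping Chains).** Let $P$ and $W$ be matrices of order at most $n$ with entries in $\mathcal S$.

1. If the row sums of $P$ are $\preceq1-1/N$ with $N$ moderate, then $\det(I-P)$ and all entries of $(I-P)^{-1}$ lie in $\mathcal S$.
2. If all entries of $W$ are $\preceq1$, then $W^n\preceq K\sum_{j<n}W^j$ entrywise for an admissible $K$.

*Proof.* See Appendix A.2.

Explanation: By the Cayley–Hamilton theorem, the infinite series is a finite sum of powers with scalar coefficients. After repeated squaring, those coefficients are close to $1$.

**Proposition 4.3 (Weights of Bounded Range).** If $1/K\preceq y_{uv}\preceq K$ for all edges, with $K$ admissible, then $\tau(y)$ and the entries of $\mathcal L(y)^{-1}$ lie in $\mathcal S$.

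*Proof.* See Appendix A.3.

Explanation: The stopping time may now be exponential. We repeatedly eliminate a random part of the chain that can be left quickly, and average over all the random choices.

Relation to Prior Work: Kyng et al. (2016) eliminate random diagonally dominant sets in approximate Laplacian solvers. Here membership in the eliminated set is soft, and the result is exact.

**Theorem 4.4 (From Derivations to Certificates).** If $z_i\lesssim z_j$ is derivable, then $z_i\preceq Kz_j$. The admissible constant $K$ depends only on the derivation, and not on the functions that satisfy its listed relations.

*Proof.* See Appendix A.4.

Explanation: We replace each comparison by a coin whose odds are the ratio being compared. After a random rescaling, almost all coins are nearly deterministic. The union bound showing that the derivation rarely fails is itself a positive network.

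Relation to Prior Work: Mossel and Peres (2005) connect coins with positive rational expressions. Random shifts away from rounding boundaries appear in Saks and Zhou (1999). Tracking all earlier lines together follows Krajíček (1994).

**Proposition 4.5 (Parallel Balancing).** Positive networks of polynomial size and depth $O(\log^3n)$ compute functions $\mu_u$ for $u\in[n]$ and $\beta_{uv}=\beta_{vu}$ for distinct $u,v\in V$, such that the following are derivable. Here $F_{uv}=\mu_ux_{uv}$ for $u\in[n]$, and $F_{0v}=1$.

1. $F_{uv}\lesssim\beta_{uv}$.
2. $\beta_{uv}\parallel\beta_{uw}\lesssim\beta_{vw}$ for distinct $u,v,w$.
3. For all $u\ne v$ there is a path from $u$ to $v$ whose edges $e$ satisfy $F_e\gtrsim\beta_{uv}$.

*Proof.* See Appendix A.5.

Explanation: After its rows are rescaled, the chain has comparable flow in both directions across every cut. The network alternates between lower and upper estimates of the rates at which states escape to one another.

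Relation to Prior Work: The underlying hierarchy is that of Edmonds (1967) and of Freidlin and Wentzell (1984). Our analysis follows the shortest-path halving argument of Lovász (1985), but the network itself makes no discrete choices.

**Lemma 4.6 (Compression of Scales).** Let $\beta_1,\dots,\beta_m\in\mathcal S$ be nonzero, with $2\le m\le n^2$, and let $H$ be admissible. There are $\beta'_e\in\mathcal S$ such that:

1. $(2H^4)^{-m}\preceq\beta'_e\preceq2^m$;
2. derivably, $\beta_e\lesssim\beta_f$ implies $\beta'_e\lesssim\beta'_f$;
3. $\left|\dfrac{\beta_f}{\beta_e+\beta_f}-\dfrac{\beta'_f}{\beta'_e+\beta'_f}\right|\preceq K/H$ for an admissible $K$.

Neither $K$ nor the derivation depends on $H$.

*Proof.* See Appendix A.6.

Explanation: Very large gaps between consecutive scales are shortened. Ratios of comparable weights barely change.

Relation to Prior Work: This is a smooth analogue of weight reduction in combinatorial optimization (Frank and Tardos, 1987).

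## 5 Exact ε-Closure via Shallow Feedforward Networks

**Central result.** The following theorem holds on the whole positive orthant.

**Theorem 5.1 (Exact Closure in Polylogarithmic Depth).** For every $n$ there is a positive network of depth $(\log n)^{O(1)}$, and hence of size $2^{(\log n)^{O(1)}}$, that computes $\tau(x)$, $\mathcal L(x)^{-1}$ and $C$ exactly for all positive $x$.

*Proof.* See Appendix A.7.

Explanation: Balancing expresses $\tau$ as an explicit positive factor times a determinant with bounded entries. Compression changes that determinant very little. Proposition 4.3 computes the compressed version, and Lemma 4.1 absorbs the exact difference.

Relation to Prior Work: This reduces the depth of the constructions of Grassmann et al. (1985) and Fomin et al. (2016) from at least linear to polylogarithmic.

**Corollary 5.2 (Exact Parallel Simulation of PFAs).** On words of length $L\ge2$, the acceptance probability of an $n$-state PFA with ε-transitions is computed from its weights in positive depth $(\log n)^{O(1)}+O(\log L\log n)$. The input symbols only select transition mat$\!$rices.

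*Proof.* Compute $C$ once and multiply the matrices in Definition 3.1 along a balanced tree. ∎

**Corollary 5.3 (Monotone Formulas and ReLU Networks).**

1. The directed and undirected spanning tree polynomials are quotients of polynomials with monotone formulas of size $2^{(\log n)^{O(1)}}$.
2. The minimum cost of an arborescence, for arbitrary real edge costs, has an exact ReLU network of polynomial size and depth $O(\log^3n)$.

*Proof.* See Appendix A.8.

**Remark 5.4 (Zero Weights and Precision).** Suppose some weights are zero but stopping still has probability one. Replace those weights by $t$, and retain at every unit the leading coefficient as $t\to0$. This gives a network of no greater depth for that support pattern.

On logits, an additive error $\eta$ at each unit of a depth-$d$ network changes the output by at most $2^{d+1}\eta$. Thus polylogarithmically many extra bits give entrywise relative accuracy, whatever the conditioning of the chain.

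**Remark 5.5 (Depth $\Omega(\log^2n)$ Is Necessary).** This follows by the method of Hrubeš and Yehudayoff (2021). Set $x_{u0}=1$ and $x_{uv}=2^{-\lambda c_{uv}}$ with positive costs $c_{uv}$. As $\lambda\to\infty$, the quantity $-\lambda^{-1}\log_2C_{st}$ tends to the shortest-path distance. The limit of a depth-$d$ network has at most $4^d$ linear pieces along a line of costs. Shortest paths can have $n^{\Omega(\log n)}$ pieces (Carstensen, 1983).

## 6 Conclusion

An exact feedforward simulation of PFAs with ε-transitions can be both parallel and free of cancellation. The subtraction-free depth of the closure is $(\log n)^{\Theta(1)}$. The main general tool is Theorem 4.4, which turns combinatorial reasoning about magnitudes into exact positive identities.

## 7 Limitations

We do not obtain polynomial size and polylogarithmic depth simultaneously in Theorem 5.1. The exponent of the logarithm is not optimized, and the construction is not a practical substitute for elimination. We report no experiments and make no claim about training.

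## 8 Broader Impact

The results are theoretical. They apply to absorption probabilities and stationary distributions of arbitrary finite Markov chains, since these are quotients of tree polynomials.

## A Appendix

### A.1 Proof of Lemma 4.1: Absorbing Signed Computation

Suppose $|y|\preceq A$ and $|z|\preceq B$. Then $|y\pm z|\preceq A+B$. Also $|yz|\preceq AB$, because
$$2(AB\mp yz)=(A-y)(B\pm z)+(A+y)(B\mp z).$$
Apply these rules unit by unit, using $yz-y'z'=(y-y')z+y'(z-z')$ for the differences. Each layer adds constant depth to the certificates. For a circuit of depth $d$, the resulting constant is $K^{O(2^d)}$, which is admissible. ∎

### A.2 Proof of Lemma 4.2: Closure of Quickly Stopping Chains

Pad the matrices to order $n$. Write $\det(I-tR)=\sum_k\chi_kt^k$ and $s_j=\chi_0+\dots+\chi_j$. These polynomials in $R$ have division-free circuits of depth $O(\log^2n)$ (Berkowitz, 1984), and $s_j=1$ at $R=0$. By Lemma 4.1, there is an admissible $K_0$ such that $0\preceq R_{uv}\preceq1/K_0$ implies $|s_j-1|\preceq1/2$.

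The adjugate of $I-tR$ has degree less than $n$ in $t$. Therefore
$$(I-R)^{-1}=\sum_{j<n}\frac{s_{n-1-j}}{s_n}R^j.$$
This matrix has entries in $\mathcal S$, and $R^n\preceq(I-R)^{-1}\preceq3\sum_{j<n}R^j$. Taking $R=W/K_0$ proves part 2.

For part 1, telescoping gives $P^J\mathbf1\preceq(1-1/N)^J\mathbf1$. Choose a moderate $J$ for which the right side is at most $1/K_0$, and use
$$(I-P)^{-1}=\Big(\sum_{j<J}P^j\Big)(I-P^J)^{-1}.$$
The same argument applies to each leading principal submatrix $P_k$. Cramer's rule then gives $\det(I-P)=\prod_k1/[(I-P_k)^{-1}]_{kk}\in\mathcal S$. ∎

### A.3 Proof of Proposition 4.3: Weights of Bounded Range

By (1), it suffices to compute $\tau$. After normalizing rows, we need $\det(I-P)$. Here $P$ has entries in $\mathcal S$, zero diagonal, and $q:=(I-P)\mathbf1\succeq\delta\mathbf1$, with $1/\delta$ admissible. Let $N$ be a moderate integer, to be chosen below.

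**One round.** Given $A\subseteq[n]$, put
$$m_i=\begin{cases}\sum_{j\in A}P_{ij}&i\in A,\\1&i\notin A,\end{cases}\qquad S=\operatorname{diag}(1-m_i^N).$$
Both $m_i$ and $1-m_i$ lie in $\mathcal S$. Let $P_A$ be $P$ with the columns outside $A$ set to zero. The row sums of $SP_A$ are $m_i-m_i^{N+1}$. They are $\preceq1-1/(N+1)$, because
$$1=m^{N+1}+(1-m)(1+m+\dots+m^N)\preceq(N+1)(m^{N+1}+1-m).$$
Since $PS=P_AS$, Lemma 4.2 supplies $\det(I-PS)=\det(I-SP_A)$ and
$$G=(I-PS)^{-1}=I+P_A(I-SP_A)^{-1}S\succeq I.$$

Put $\widetilde P=GP(I-S)$. Then $I-P=(I-PS)(I-\widetilde P)$ and $(I-\widetilde P)\mathbf1=Gq$. Define
$$t_i=1-\widetilde P_{ii}=(Gq)_i+\sum_{j\ne i}\widetilde P_{ij},\qquad P'_{ij}=\widetilde P_{ij}/t_i\ \ (j\ne i),\qquad P'_{ii}=0.$$
We have $\delta\preceq(Gq)_i\preceq t_i\preceq1$, so $P'$ satisfies the same hypotheses as $P$. Moreover,
$$\det(I-P)=\det(I-PS)\Big(\prod_it_i\Big)\det(I-P').$$
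Finally, $\sum_aG_{ia}\preceq t_i/\delta$. So if every entry in column $j$ of $P$ is $\preceq b_j$, then every entry in column $j$ of $P'$ is $\preceq b_jm_j^N/\delta$.

**Many rounds.** Choose $A$ by a uniformly random parity of the binary digits of $i$. There are at most $2n$ choices, and memberships are pairwise independent and uniform. Since the diagonal is zero,
$$\mathbb E\,m_i=\tfrac12+\tfrac14\sum_jP_{ij}\preceq\tfrac34.$$
Run $T=\lceil\log_{4/3}(2nN)\rceil$ rounds with independent choices. There are moderately many sequences of choices, so expectations are moderate sums.

For each sequence, let $w_j$ be the product of the values $m_j$, and let $P^*$ be the final matrix. Then
$$\det(I-P)=g\det(I-P^*),\qquad P^*_{ij}\preceq\delta^{-T}w_j^N,\qquad\mathbb E\,w_j\preceq\frac1{2nN},$$
with $g\in\mathcal S$ nonzero.

**Averaging.** Put $\lambda=\prod_j(1-w_j)^N$. Telescoping gives $\lambda\succeq1-N\sum_jw_j$, so $\mathbb E\lambda\succeq1/2$. Also $\lambda w_j^N\preceq2^{-N}$, because $2w(1-w)\preceq(w+(1-w))^2=1$.

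Apply Lemma 4.1 with $\eta=\delta^{-T}\sum_jw_j^N$. It gives
$$|\lambda\det(I-P^*)-\lambda|\preceq K'n\,\delta^{-T}2^{-N},$$
where $K'$ depends only on $n$. A moderate $N$ makes the right side at most $1/4$. Hence $\mathbb E[\lambda\det(I-P^*)]\succeq1/4$, and
$$\det(I-P)=\frac{\mathbb E[\lambda\det(I-P^*)]}{\mathbb E[\lambda/g]}\in\mathcal S.\qquad∎$$

### A.4 Proof of Theorem 4.4: From Derivations to Certificates

Let $Q$ be a moderate prime larger than the number of functions. Draw $c_0$-wise independent uniform integers $r_i\in[0,Q)$ by evaluating a random polynomial over $\mathbb F_Q$. There are $Q^{c_0}$ seeds. Set
$$\xi_i=(\log_2z_i+r_i)/(3Q).$$
To an atom $f(\xi)>0$ attach the odds $Z=2^{3Qf(\xi)}$. This is a constant times a Laurent monomial in the $z_i$, so $Z\in\mathcal S$.

Evaluate a formula by making each *occurrence* of an atom independently true with probability $Z/(1+Z)$. Let $p(\phi)$ be the probability that $\phi$ is true, and put $v(\phi)=p(\phi)(1-p(\phi))$. Both $p(\phi)$ and $1-p(\phi)$ lie in $\mathcal S$, by induction on depth.

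**Noise.** Negation preserves $v$. The identity $pq(1-pq)=pq(1-p)+p^2q(1-q)$ gives $v(\phi\wedge\psi)\preceq v(\phi)+v(\psi)$. For an atom,
$$v=\frac Z{(1+Z)^2}\preceq2\left(\frac{2Z}{1+2Z}-\frac Z{1+Z}\right).$$
Condition on all shifts in the atom but one. Its odds then range over $Q$ distinct values $2^jZ_0$, and the bound above telescopes over $j$. Thus $\mathbb Ev\preceq2/Q$ for an atom. For a formula, $\mathbb Ev$ is $\preceq2/Q$ times the number of its leaves.

**Errors of lines.** The error of a line is the probability that it is false and its premises, if any, are true.

*Hypotheses.* An atom violating a product relation or an inequality $z_j\preceq z_i$ has odds $\preceq2^{-Q}$. This also covers the lower bounds for a sum. The remaining clause for $z_i=z_j+z_k$ forbids two atoms whose odds satisfy $1/Z+1/Z'\succeq2^Q$. Its error is $1/((1+1/Z)(1+1/Z'))\preceq2^{-Q}$.

*Frege axioms and modus ponens.* Expand the error over the truth values of the $O(1)$ occurrences of substituted subformulas. In every failing outcome, two occurrences of some subformula $\theta$ disagree. So the error is $\preceq O(1)\sum_\theta v(\theta)$.

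*Valid arithmetic clauses.* Negate the literals and make them strict. The resulting system $f_j>0$ is infeasible. By linear programming duality, some nonzero combination $\sum\lambda_jf_j$ with $\lambda_j\ge0$ is a nonpositive constant. We may take $\lambda$ on an extreme ray of the cone where the linear parts cancel, so its entries are bounded integers.

Let $p_j$ be the probabilities of the negated literals. Multiplying their odds gives $\prod p_j^{\lambda_j}\preceq\prod(1-p_j)^{\lambda_j}$. Hence the error $P=\prod p_j$ satisfies
$$P=P\Big(1-\prod p_j^{\lambda_j}\Big)+P\prod p_j^{\lambda_j}\preceq O(1)\sum_jp_j(1-p_j).$$

**Summation.** Let $\Pi_t$ be the product of $p$ over the first $t$ lines. Then $\Pi_{t-1}-\Pi_t$ is $\preceq$ the error of line $t$. So the expected probability that the last line is false is $\preceq M/Q$, where $M$ is moderate and depends only on the derivation. Take $Q\ge2M$.

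If the last line is $\xi_i\le\xi_j+k$, its odds of failure are $\succeq Z_*:=2^{-3Qk-Q}z_i/z_j$ for every seed. Therefore $Z_*/(1+Z_*)\preceq1/2$. Multiplying by $2(1+Z_*)$ gives $Z_*\preceq1$. ∎

**Working with derivations.** Call a predicate or a finite-valued function *definable* if formulas of polylogarithmic depth compute it from the atoms. Call a real number *named* if it is a moderate integer plus a signed sum of $O(1)$ magnitudes, with a definable description. The following steps translate into derivations.

1. Quantifiers over moderate ranges are balanced conjunctions and disjunctions. Induction over a moderate range is concatenation of derivations.
2. Any valid statement of linear arithmetic about $O(1)$ named numbers is derivable, with $\max$ and $\min$ allowed. Split into cases by their descriptions. In each case, the conjunctive normal form consists of valid arithmetic clauses.
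3. The first index with a definable property is definable. So is the first index maximizing a named number, whose existence follows by induction.
4. For a definable relation $R$ on a moderate set and moderate $k$, the relation $R^k=R^{\lfloor k/2\rfloor}\circ R^{\lceil k/2\rceil}$ is definable. The identity $R^{a+b}=R^a\circ R^b$ follows from associativity by induction on $a+b$. Thus iterated maps, reachability and paths with fewest edges are definable.
5. The pigeonhole principle has polynomial-size Frege proofs (Buss, 1987), whose formulas may be taken balanced. It shortens walks to paths and bounds the number of iterations of an acyclic map.

The derivations below use only these steps, with definitions nested to polylogarithmic depth. All subexpressions are included among the $z_i$. Admissible constants other than $H$ are built from $1$, so their magnitudes are moderate. An induction along a path adds a fixed error at each edge.

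### A.5 Proof of Proposition 4.5: Parallel Balancing

**1. The network.** A *table* has a nonzero entry in $\mathcal S$ for each $u\in[n]$ and $v\in V\setminus\{u\}$. Given tables $y,z$ and a source $s\in[n]$, define a matrix on $V\setminus\{s\}$ by
$$W_{uv}=\frac{y(u,v)}{y(u,v)+z(u,s)},$$
with zero diagonal and zero row $0$. Put
$$\Lambda(y,z)(s,\cdot)=y(s,\cdot)\sum_{j<n}W^j.$$
Iterate
$$l_0=x,\qquad h_j=\Lambda(x,l_j),\qquad l_{j+1}=\Lambda(l_j,h_j).$$
With $T=\lceil\log_2(n+1)\rceil$ and $l_*=l_{2T+1}$, the outputs are
$$\mu_u=1/l_*(u,0),\qquad\beta_{u0}=1,\qquad\beta_{uv}=1+\mu_ul_*(u,v)+\mu_vl_*(v,u)\quad(u,v\in[n]).$$
Matrix powering gives polynomial size and depth $O(\log^3n)$.

*For the rest of this proof, symbols denote magnitudes and the notation is additive.*

Fix $s$. Write $A_v=\Lambda(y,z)(s,v)$ and $w_{uv}=\min(0,y(u,v)-z(u,s))$. Lemma 4.2(2) gives
$$A_v\gtrsim y(s,v),\qquad A_v\gtrsim A_u+w_{uv}.\tag{3}$$
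In particular, $l_{j+1}\gtrsim l_j\gtrsim x$.

Each $v$ has a definable *tight walk* from $s$, of length at most $n$, along which the inequalities (3) hold with $\approx$. To obtain it, follow maximizing terms backwards through the recurrence for the partial sums of $\Lambda$. Along this walk, consider the difference between $A_u$ and the relevant partial sum. It is $\gtrsim0$ at the first step, nondecreasing up to error by (3), and zero at the end. So it is $\approx0$ throughout.

**2. Low and high tables.** Let $\nu_u$, $u\in[n]$, be named numbers. They define flows $f_{uv}=\nu_u+x_{uv}$. The root has no outgoing edges. Let $b(u,v)$ be the largest value, over paths from $u$ to $v$, of the smallest flow on the path. Put $c(u,v)=\max(0,b(u,v))$ and $c(0,v)=0$. These numbers are named, and
$$c(u,w)\ge\min(c(u,v),c(v,w)).$$
Fix a moderate error $\kappa\ge1$, and call an edge *free* if its flow is at least $-\kappa$. Assume that $c(u,v)\approx c(v,u)$.

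Call a table $y$ *low* if $y(u,v)+\nu_u\lesssim c(u,v)$ for all $u,v$. Call it *high* if $c(u,v)\lesssim\max(0,y(u,v)+\nu_u)$ for all $u,v$.

*Claim 1. If $y$ is low and $z$ is high, then $\Lambda(y,z)$ is low.*

We prove $A_v+\nu_s\lesssim c(s,v)$ along a tight walk. The first edge is immediate. Consider a later edge $(u,v)$. If $z(u,s)+\nu_u\le0$, then $c(s,u)\approx0$, so $A_v+\nu_s\lesssim0$. Otherwise $z(u,s)+\nu_u\gtrsim c(s,u)$, and
$$A_v+\nu_s\lesssim\min(c(s,u),c(u,v))\le c(s,v).$$

*Claim 2. If $y\gtrsim x$ and $z$ is low, then $A_v+\nu_s\gtrsim c(s,v)$ whenever a free path leads from $s$ to $v$. In particular, $\Lambda(y,z)$ is high.*

Use a path each of whose prefixes attains $b(s,\cdot)$. Such a path is definable: take as parent of $v$ its predecessor on a path with fewest edges among those attaining $b(s,v)$. Passing to the parent either increases $b$, or preserves $b$ and decreases this number of edges.

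Along the path, $b\approx c$. The first edge is immediate. At each later edge $(u,v)$, (3) gives
$$A_v+\nu_s\gtrsim c(s,u)+\min(0,f_{uv}-c(u,s))\approx\min(b(s,u),f_{uv})=b(s,v).$$

The table $x$ is low. By the two claims, **every $l_j$ is low and every $h_j$ is high**.

**3. The invariant.** For $t=0,\dots,T$ we define a vector $\nu$ and a set $R\ni0$ of *leaders*. Each $\nu_u$ is a signed sum of at most three magnitudes. With error $\kappa_t$:

- (a) $c(u,v)\approx c(v,u)$;
- (b) $l_{2t}$ is high;
- (c) every vertex has a free path, possibly empty, to $R$.

These objects occur only in the derivation. A round makes $O(\log n)$ successive inductions along paths, so it multiplies the error by a moderate factor. Hence $\kappa_T$ is moderate.

Initially take $\nu_u=-\max_vx_{uv}$ and $R=V$. Then $c=0$, and the invariant holds.

Assume it holds at time $t$. By (b) and Claim 1, $h_j$ is low for $j\ge2t$. Write $l=l_{2t+1}$ and $h=h_{2t+1}$. Both are low and high. By Claim 2,
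$$l(u,v)+\nu_u\approx c(u,v)\quad\text{whenever a free path leads from $u$ to $v$.}\tag{4}$$

**4. Raising the flows.** Assign each leader to itself, and each other vertex to the first leader it reaches freely. Let $V_s$ be the set assigned to $s$. For a leader $s\ne0$, put
$$E(v)=h(s,v)+\nu_s,\qquad D(v)=\min(0,E(v)),\qquad D(s)=0.$$
Since $h$ is low and high, $\max(0,E(v))\approx c(s,v)$. Thus $E(v)\approx D(v)+c(s,v)$.

For $u\in V_s\setminus\{s\}$, (4) shows that the weight $w_{uv}$ used in $h(s,\cdot)$ is $\approx\min(0,f_{uv}-c(u,s))$. Distinguishing the two signs of $E(u)$ in (3) gives
$$D(v)\gtrsim D(u)+\min(0,f_{uv})\qquad(u\in V_s),\tag{5}$$
with $\approx$ on the edges of tight walks. The cases $u=s$ and $v=s$ are immediate.

Let $v_s$ maximize $D$ outside $V_s$, and put
$$g^s(v)=\max(0,D(v)-D(v_s)).$$
This function vanishes outside $V_s$. Let $g^0=0$ and $g=\max_sg^s$. By (5), every edge satisfies
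$$g^s(v)\gtrsim g^s(u)+\min(0,f_{uv}).\tag{6}$$
We replace $\nu$ by $\nu+g$, and mark the resulting quantities with primes.

Take a tight walk for $h(s,v)$, and cut it at its first vertex outside $V_s$, if there is one. Up to error, $D$ does not increase along the walk. So by (5), every retained edge has new flow $\gtrsim D(v)-D(v_s)$. There are two consequences.

- Taking $v=v_s$, the leader $s$ reaches a vertex outside $V_s$ through new flows $\gtrsim0$.
- Let $v\in V_s\setminus\{s\}$ have $g(v)>0$. If its walk is cut, then $g(v)\approx0$. If not, then
$$b'(s,v)\gtrsim g(v),\qquad l(s,v)+\nu_s\gtrsim D(v).\tag{7}$$

For the last inequality, apply (3) to $l=\Lambda(l_{2t},h_{2t})$ along the same walk. Its weights are $\gtrsim\min(0,f_{uv}-c(u,s))$, because $h_{2t}$ is low.

Finally, (6) along a free path gives
$$b'(u,s)\gtrsim g(u)\qquad(u\in V_s\setminus\{s\}).\tag{8}$$

**5. Property (a).** Put $\gamma(u,v)=\max_s\min(g^s(u),g^s(v))$. It is symmetric. Since the supports are disjoint, $\gamma(u,w)\ge\min(\gamma(u,v),\gamma(v,w))$. We prove
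$$c'\approx c+\gamma,\tag{9}$$
which implies (a).

Call $u,v$ *linked* if both $c(u,v)$ and $c(v,u)$ are positive. For linked vertices, (6) gives $g^s(u)\approx g^s(v)$ for every $s$. For unlinked vertices, $c(u,v)\approx0$.

First observe that
$$(c+\gamma)(u,w)\gtrsim\min\big((c+\gamma)(u,v),(c+\gamma)(v,w)\big).$$
If both pairs on the right are linked, all three values of $\gamma$ agree up to error, and we use the inequality for $c$. If neither is linked, we use the inequality for $\gamma$. If exactly one is linked, the value of $c+\gamma$ on the other pair is $\approx\gamma(u,w)$.

By (6), every edge satisfies $f'_{uv}\lesssim\max(0,f_{uv})+\gamma(u,v)\le(c+\gamma)(u,v)$. Induction along paths proves the upper bound in (9).

For the lower bound, suppose first that $u,v$ are linked. By (6), every flow on a path attaining $c(u,v)$ is raised by $\gtrsim g(u)\ge\gamma(u,v)$. If they are unlinked and $\gamma(u,v)>0$, they belong to one set $V_s$. Then either $\gamma(u,v)\approx0$, or (8) and (7) give the required path through $s$.

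**6. Property (b).** We must show that
$$(c+\gamma)(u,v)\lesssim\max\big(0,\ l_{2t+2}(u,v)+\nu_u+g(u)\big).$$
For linked pairs this follows from (4). For unlinked pairs, we may assume that $u,v\in V_s$, that $g(u),g(v)>0$, and that (7) holds if $v\ne s$. Otherwise the left side is $\approx0$.

The case $v=s$ follows from (4), and the case $u=s$ follows from (7). In the remaining case, apply (3) to $\Lambda(l,h)$ along $u,s,v$:
$$\begin{aligned}l_{2t+2}(u,v)+\nu_u&\gtrsim l(u,s)+\nu_u+\min(0,l(s,v)-h(s,u))\\&\gtrsim c(u,s)+\min(0,D(v)-D(u)-c(s,u))\\&\gtrsim\min(0,g(v)-g(u)).\end{aligned}$$
Adding $g(u)$ gives $\gamma(u,v)$, as required.

**7. Names and leaders.** If $u\in V_s$ and $g(u)>0$, then $D(v_s)=E(v_s)$. For $u\ne s$, (4) gives
$$\nu_u+g(u)\approx h(s,u)-l(u,s)-h(s,v_s).$$
For $u=s$, the value is $-h(s,v_s)$. We take these expressions as the new $\nu_u$, and leave $\nu_u$ unchanged when $g(u)=0$. Thus names never exceed three terms.

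By step 4, each nonroot leader $s$ now freely reaches a different leader $\pi(s)$. Old free edges remain free. Keep as leaders the root and the least element of each cycle of $\pi$. This preserves (c).

Each surviving nonroot leader $s$ has the two predecessors $s$ and $\pi(s)$, and different survivors have disjoint predecessors. A nonroot leader at time $T$ would therefore give a definable injection $\{0,1\}^T\to[n]$. By the pigeonhole principle, $R=\{0\}$ at time $T$.

**8. The outputs.** At time $T$, (4) gives $l_*(u,0)+\nu_u\approx c(u,0)\approx0$. So $\mu_u\approx\nu_u$. Since $l_*$ is low and high, $\beta_{uv}\approx c(u,v)$. Parts 1 and 2 follow.

For part 3, use a path attaining $c(u,v)$ if this value is positive. Otherwise follow a free path from $u$ to $0$ and then, if $v\neq0$, the added edge $(0,v)$. ∎

### A.6 Proof of Lemma 4.6: Compression of Scales

We return to multiplicative notation. Let $E_k$ be the elementary symmetric polynomials in the $\beta_e$. They lie in $\mathcal S$ by a balanced product of polynomials. Put $\sigma_k=E_k/E_{k-1}$. Then
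$$\sigma_m\preceq\beta_e\preceq\sigma_1,\qquad\sigma_{k+1}\preceq\sigma_k,\qquad1\preceq\beta_e/\sigma_k+\sigma_{k+1}/\beta_e.\tag{10}$$

The first statement follows from $\sigma_1=\sum\beta_e$ and $1/\sigma_m=\sum1/\beta_e$.

For the second, the reflection principle identifies $E_k^2-E_{k-1}E_{k+1}$ with the total weight of pairs of $k$-sets $(X,Y)$ satisfying $|X\cap[j]|\ge|Y\cap[j]|$ for all $j$. This is an entry of a product of $m$ nonnegative matrices of order $O(m^2)$.

For the third, substitute $E_j=E_j'+\beta_eE'_{j-1}$, where $E'_j$ omits $\beta_e$. This gives $\beta_eE_k\preceq\beta_e^2E_{k-1}+E_{k+1}$. In particular, for every $e$ and $k$ we derive that $\beta_e\gtrsim\sigma_k$ or $\beta_e\lesssim\sigma_{k+1}$.

For $1\le k<m$, set $A_k=\sigma_k/H^2$ and $B_k=A_k\parallel H^2\sigma_{k+1}$. Set $A_m=0$. Define $\beta'_e=\psi(\beta_e)$, where
$$\psi(t)=\frac t{\sigma_1}\prod_{k<m}\frac{t+A_k}{t+B_k}=\frac{t+A_1}{\sigma_1}\prod_{k<m}\frac{t+A_{k+1}}{t+B_k}.\tag{11}$$

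**Parts 1 and 2.** For $t=\beta_e$, (10) gives $A_{k+1}\preceq2B_k$ and $B_k\preceq H^4(t+A_{k+1})$. So each factor in the second form of (11) is certified to lie between $1/(2H^4)$ and $2$. Up to an error independent of $H$, the magnitude of each factor is a nondecreasing, $1$-Lipschitz function of the magnitude of $t$. Part 2 follows by induction over the factors.

**Part 3.** Put $z=\beta_e/\beta_f$, $z'=\beta'_e/\beta'_f$ and $X=1/(1+z)-1/(1+z')$. Clearly
$$|X|\preceq U:=\frac{z+z'}{(1+z)(1+z')}.$$
For a second bound, introduce the factors of the first form of (11) one at a time, using
$$\frac1{1+y}-\frac1{1+y\alpha/\alpha'}=\frac{\alpha-\alpha'}{\alpha+\alpha'}\cdot\frac{y(\alpha+\alpha')}{(1+y)(\alpha'+y\alpha)}.$$
The last factor lies in $\mathcal S$ and is $\preceq1$. Hence $|X|\preceq\sum_k\delta_k$, where
$$\delta_k=\frac{(A_k-B_k)(\beta_e+\beta_f)}{2\beta_e\beta_f+(A_k+B_k)(\beta_e+\beta_f)+2A_kB_k},\qquad A_k-B_k=\frac{A_kB_k}{H^2\sigma_{k+1}}\in\mathcal S.$$

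We now derive $U\parallel\sum_k\delta_k\lesssim1/H$. Both bounds are symmetric in $e,f$, so assume that $\beta_e$ has the larger magnitude. The three terms in the denominator give
$$\delta_k\lesssim\min\left(\frac{\sigma_k}{H^2\beta_f},\ \frac{\sigma_k}{H^4\sigma_{k+1}},\ \frac{\beta_e}{H^2\sigma_{k+1}}\right).$$
So either every $\delta_k\lesssim1/H$, or some $k$ satisfies
$$\beta_e\gtrsim\sigma_k\gtrsim H^3\sigma_{k+1}\gtrsim H^3\beta_f.$$
In the latter case, $(t+A_{k+1})/(t+B_k)$ is $\gtrsim1$ at $t=\beta_e$ and $\lesssim1/H$ at $t=\beta_f$. The other factors are nondecreasing up to error. Thus $z,z'\gtrsim H$, and $U\lesssim1/H$.

The only fact used about $H$ is $1\preceq H$. Theorem 4.4 and (2) now give part 3, with $K$ independent of $H$. ∎

### A.7 Proof of Theorem 5.1: Exact Closure in Polylogarithmic Depth

By (1), it suffices to prove $\tau(x)\in\mathcal S$. Take $\mu,\beta,F$ from Proposition 4.5. Then $\tau(x)=\tau(F)/\prod_u\mu_u$.

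**1. A determinant with bounded entries.** Define
$$d_u=\sum_{v<u}\beta_{uv},\qquad a_{uv}=\frac{F_{uv}}{\beta_{uv}},\qquad p_{uv}=\frac{\beta_{uv}}{d_u}\ \ (v<u),\qquad r_{uvw}=\frac{\beta_{uv}\parallel\beta_{uw}}{\beta_{vw}}.$$
By Theorem 4.4, all entries of $a,p,r$ are $\preceq K$ for an admissible $K$.

For $k\in[n]$, put $\phi^k_u=0$ for $u<k$, $\phi^k_k=1$, and $\phi^k_u=\sum_{v<u}p_{uv}\phi^k_v$ for $u>k$. Let
$$Y^k_{uv}=\beta_{uv}(\phi^k_u-\phi^k_v)/d_k.$$
This array is antisymmetric in $u,v$. For $v<u$, it satisfies
$$Y^k_{uv}=\begin{cases}0&u<k,\\p_{kv}&u=k,\\\sum_{w<u,\ w\ne v}(p_{uv}+p_{uw})\,r_{uvw}\,Y^k_{wv}&u>k.\end{cases}$$
The matrix $(\phi^k_u)_{u,k\in[n]}$ is unit triangular, and $(\mathcal L(F)\phi^k)_u=d_k\sum_va_{uv}Y^k_{uv}$. Therefore
$$\tau(F)=\Delta(a,p,r)\prod_kd_k,\qquad\Delta=\det\Big(\sum_va_{uv}Y^k_{uv}\Big)_{u,k}.\tag{12}$$

The recurrence is linear and has at most $n$ stages. By matrix powering and Berkowitz's algorithm, $\Delta$ has a division-free circuit of polylogarithmic depth. Identity (12) holds for every choice of weights and every positive symmetric $\beta$.

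**2. Compression.** Apply Lemma 4.6 with an admissible $H$, to be chosen last. For all distinct $u,v\in V$, put
$$a'_{uv}=a_{uv}+1/H,\qquad F'_{uv}=a'_{uv}\beta'_{uv}.$$
Define $d',p',r'$ from $\beta'$. The weights $F'$ have admissible range, so Proposition 4.3 gives
$$\Delta':=\Delta(a',p',r')=\tau(F')\Big/\prod_kd'_k\in\mathcal S.$$
Below, $K_1,K_2,K_3$ are admissible and independent of $H$.

Write $\chi(z)=1/(1+z)$. For $z,z',w\in\mathcal S$, the difference $\chi(z+w)-\chi(z'+w)$ equals $\chi(z)-\chi(z')$ times a factor certified to lie in $[0,1]$. Also $\chi(1/z)=1-\chi(z)$. Each entry $y$ of $p$ or $r$ is the reciprocal of a sum of at most $n$ ratios $\beta_e/\beta_f$. So Lemma 4.6(3) gives $|\chi(y)-\chi(y')|\preceq K_1/H$.

Since $y\preceq K$, for $H\ge2K_1(1+K)$ we obtain $1+y'\preceq2(1+K)$. Consequently $|y-y'|\preceq2(1+K)^2K_1/H$. Lemma 4.1 yields
$$|\Delta-\Delta'|\preceq K_2/H.\tag{13}$$

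**3. Elimination in the compressed chain.** It remains to certify a lower bound on $\Delta'$ that does not depend on $H$.

Let $\rho$ be the stationary vector of the rates $F'$ on $V$, normalized by $\rho_0=1$. Put $W^n_{ij}=\rho_iF'_{ij}$. Eliminate the states $n,\dots,1$ by
$$\Gamma_k=\sum_{j<k}W^k_{kj}=\sum_{i<k}W^k_{ik},\qquad W^{k-1}_{ij}=W^k_{ij}+\frac{W^k_{ik}W^k_{kj}}{\Gamma_k}\quad(i\ne j).\tag{14}$$
The two sums agree because elimination preserves equality of inflow and outflow. The pivots give $\tau(F')=\prod_k\Gamma_k/\rho_k$.

All these functions lie in $\mathcal S$ without running the recurrence. Each $\rho_i$ is a quotient of tree polynomials of $F'$. Each $W^k$ is a Schur complement, obtained positively from the inverse of the block on $\{k+1,\dots,n\}$. Proposition 4.3 computes both. We may therefore use (14) as relations in a derivation.

For a definable set $S$ that splits $\{0,\dots,k\}$, let $O_k(S)$ be an entry $W^k_{ij}$ of largest magnitude with $i\in S$ and $j\notin S$. Terms for sets that do not split the relevant range are omitted. Let $i_k$ and $j_k$ be the heaviest in-neighbor and out-neighbor of $k$ in $W^k$. Then
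$$W^k_{i_kk}\approx\Gamma_k\approx W^k_{kj_k}.$$
The new term in (14) is $\lesssim\min(W^k_{ik},W^k_{kj})$, so $O_{k-1}(S)\lesssim O_k(S)$.

Conversely, consider an edge of $W^k$ leaving $S$.

- If it avoids $k$, its weight is $\lesssim O_{k-1}(S)$.
- If it is $(i,k)$ and $j_k\notin S$, its weight is $\lesssim W^{k-1}_{ij_k}\lesssim O_{k-1}(S)$.
- If it is $(k,j)$ and $i_k\in S$, its weight is $\lesssim W^{k-1}_{i_kj}\lesssim O_{k-1}(S)$.
- In the remaining cases, its weight is $\lesssim\Gamma_k\lesssim O_k(S^c)$.

Induction on $k$ gives
$$O_k(S)\approx O_k(S^c).\tag{15}$$

**4. The lower bound.** Let $\beta'(S)$ be the largest $\beta'_e$ across the cut $S$. Every edge satisfies $F'_e\lesssim\beta'_e$.

Choose a pair across the cut with the largest $\beta$. By Proposition 4.5(3), some edge $e$ leaving $S$ has $F_e$ at least this large, up to error. For that edge, $a_e\gtrsim1$, and $\beta_e\gtrsim\beta_f$ for every crossing pair $f$. By Lemma 4.6(2), $F'_e\gtrsim\beta'(S)$.

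Let $\rho_i$ and $\rho_j$ have consecutive distinct magnitudes, with $\rho_i$ the larger. Let $S$ contain the vertices whose $\rho$ has magnitude at least that of $\rho_i$. By (15),
$$\rho_i\beta'(S)\lesssim O_n(S)\lesssim O_n(S^c)\lesssim\rho_j\beta'(S).$$
There are at most $n$ such gaps. Hence $\rho_i\approx\rho_0=1$ for all $i$.

Fix $m\in[n]$. Define $S$ by requiring $S\cap\{0,\dots,m\}=\{m\}$, and by placing each $k>m$ on the same side as $j_k$. This set is definable by iterating $k\mapsto j_k$.

For $k>m$ outside $S$, the first two cases above give $O_k(S)\lesssim O_{k-1}(S)$. For $k>m$ in $S$, apply them to $S^c$ and use (15) to reach the same conclusion. Therefore
$$d'_m\lesssim\beta'(S)\lesssim O_n(S)\lesssim O_m(S)\lesssim\Gamma_m\approx\Gamma_m/\rho_m.$$
This derivation does not depend on $H$. Apply Theorem 4.4 and multiply over $m$ to obtain $\Delta'\succeq1/K_3$.

**5. Exactness.** Choose an admissible $H\ge\max(2K_1(1+K),\,2K_2K_3)$. Then
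$$\Delta=\Big(\Delta'-\frac1{K_3}\Big)+\Big(\frac1{K_3}-\frac{K_2}H\Big)+\Big(\frac{K_2}H+\Delta-\Delta'\Big).$$
The first term lies in $\mathcal S$ by step 4. The second is a positive constant. The third lies in $\mathcal S$ by (13). Hence $\Delta\in\mathcal S$, and
$$\tau(x)=\Delta\prod_u\frac{d_u}{\mu_u}\in\mathcal S.\qquad∎$$

### A.8 Proof of Corollary 5.3: Monotone Formulas and ReLU Networks

For part 1, represent every unit by a numerator and a denominator. This at most doubles the depth and leaves one final division. Unfold the two resulting circuits into formulas. Setting $x_{uv}=x_{vu}$ gives the undirected case.

For part 2, Appendix A.7 and Lemma 4.1 bound $\Delta$ between two positive constants independent of $x$. So $\tau(x)$ is within constant factors of $\prod_ud_u/\mu_u$. By Proposition 4.5, this product has a positive network of polynomial size and depth $O(\log^3n)$.

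Substitute $x_e=2^{-\lambda c_e}$, apply $-\lambda^{-1}\log_2$, and let $\lambda\to\infty$. The constant factors disappear, and $\tau$ becomes the minimum arborescence cost. The units become $\min$, $+$ and $-$, each of which is a ReLU network of constant size. ∎
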